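# How Much Independence Does Decoupled Causal Discovery Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled Causal Discovery (DCD) finds the Markov boundary (MB) of a target by reweighting the other variables to independence and then testing marginal dependence. Its guarantee assumes mutual independence, while its implementation enforces only pairwise independence. We determine exactly how far the assumption can be weakened when the weights enforce $r$-wise independence and otherwise minimize a divergence. For relative entropy, a variable outside the MB is always rendered independent of the target if and only if

$$r\ge\min\{m+1,\ \Delta+1,\ \max(2,\,2\kappa-1)\}.$$

Here $m$ bounds the MB size, $\Delta$ the in-degree, and $\kappa$ the size of a smallest separator between the variable and the target. For every other differentiable, strictly convex $f$-divergence, the threshold is $m+1$, even on trees. Thus entropy is the only such divergence for which pairwise decoupling is sound on all polytrees. We also show that gradient flow on the DCD objective selects a different divergence, and returns a wrong MB on a four-variable path at zero loss and with unlimited data.

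## 1 Introduction

The MB of a variable is the smallest set that makes the remaining variables irrelevant to it, and finding it is a basic step in causal discovery. Guan, Wu and Kuang (2026) recently proposed doing so without conditioning. Their Theorem 1 reweights the non-target variables to mutual independence. Under positivity and a non-cancellation assumption, the variables that still depend on the target are then exactly its MB. Because mutual independence is hard to enforce, their estimator minimizes a sum of pairwise Hilbert–Schmidt independence criteria (HSIC), which they describe as an approximation.

In this paper, we ask when such a relaxation is valid. Low-order constraints leave the higher interactions of the weighted distribution free, so the answer depends on the rule that selects the weights. We find that relative entropy behaves differently from every other divergence.

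Our contributions are the following:

- We give the exact order of independence required by each divergence, with matching upper and lower bounds (Theorem 1).
- We show that pairwise entropic weights exclude all variables outside the MB in every polytree. In models with pairwise interactions, they identify the MB exactly.
- We prove that the DCD estimator of the MB, idealized as gradient flow, is inconsistent. Iterative proportional fitting gives a consistent replacement on generic finite-state polytrees.

## 2 Related Work

DCD builds on stable learning, where theory and practice differ in the same way. Xu et al. (2022) prove variable-selection guarantees under mutual independence, while Kuang et al. (2020) and Zhang et al. (2021) penalize pairs of features. The results of Xu et al. and Guan et al. are the closest to ours. Sufficiency of order $m+1$ can be read off the proof of Guan et al. We know of no earlier determination of the order required. Separator size also governs the conditioning sets needed to learn Markov networks (Korhonen et al., 2024).

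Choosing weights by divergence minimization is classical in survey calibration (Deville and Särndal, 1992) and covariate balancing (Hainmueller, 2012). Our upper bounds use information projections (Csiszár, 1975) and a truncation argument of Simons (1977). Shore and Johnson (1980) and Csiszár (1991) characterize entropy by consistency axioms, and the functional equation behind our Proposition 4 is of that kind. Parity constructions of limited independence are standard (Alon et al., 1986), as is the link between reparameterized gradient flow and mirror flow (Amid and Warmuth, 2020).

## 3 The Order of Decoupling

We state the threshold and the identifiability results (Section 3.1), give the lower bounds (Section 3.2), and then examine estimation (Section 3.3). All proofs are in Appendix A.

Throughout, $P$ has a strictly positive density with respect to a product measure, $X_t$ is the target, and $\mathbf Z$ collects the other variables. A *weight* is a function $w(\mathbf Z)>0$ with $\mathbb E_P w=1$. It defines the distribution $\tilde P_w=wP$, whose $\mathbf Z$-marginal we denote by $Q$. For a directed acyclic graph (DAG) with finite state spaces, "almost every parameter" refers to Lebesgue measure on its conditional probability tables.

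### 3.1 Identifiability of MB via Low-Order Decoupling

**Definition 1 (Order of Decoupling).** A weight is *$r$-wise decoupling* if every set of at most $r$ variables in $\mathbf Z$ is mutually independent under $Q$. It *screens off* $X_u$ if $X_u$ and $X_t$ are independent under $\tilde P_w$.

**Definition 2 ($f$-Weight).** Let $f:(0,\infty)\to\mathbb R$ be differentiable and strictly convex. An *$f$-weight of order $r$* is an $r$-wise decoupling weight for which $\mathbb E_P f(w)$ is finite and minimal among the $r$-wise decoupling weights with the same univariate marginals. We call $f$ and its weights *entropic* if $f(w)=aw\log w+bw+c$ with $a>0$. The entropic weight that preserves the marginals of $P$ is *canonical*.

The definition covers both prescribed and optimized marginals. The choice $f(w)=w^2$ maximizes the effective sample size, and $f(w)=-\log w$ gives empirical likelihood.

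**Definition 3 (Model Class).** The class $\mathcal C(m,\Delta,\kappa)$ consists of finite-state distributions that are Markov and faithful to a DAG of in-degree at most $\Delta$, together with:

- a target $X_t$ whose MB has at most $m$ members;
- a variable $X_u$ outside the MB that can be separated from $X_t$ in the moral graph by deleting at most $\kappa$ other vertices.

The moral graph joins every two variables that lie in a common *family*, that is, a node together with its parents.

**Theorem 1 (Exact Order of Decoupling).** *Let $m,\Delta,\kappa,r\ge1$. Every $f$-weight of order $r$ screens off $X_u$, throughout $\mathcal C(m,\Delta,\kappa)$, if and only if*

$$
r\ \ge\ 
\begin{cases}
\min\{m+1,\ \Delta+1,\ \max(2,\,2\kappa-1)\}, & f\text{ entropic},\\[2pt]
m+1, & \text{otherwise}.
\end{cases}
$$

**Remark 1.** One might expect order $\kappa+1$ to suffice, since it makes $X_u$ independent of its separator. However, reweighting can create dependence across the separator. With entropy, order $2\kappa-1$ prevents this. With any other divergence, neither small separators nor small in-degree lower the threshold.

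The entropic upper bound holds on general state spaces. Write the density as $\exp\sum_F\phi_F(x_F)$, where $F$ ranges over sets of variables. Call a factor *absorbed* if $X_t\notin F$, $|F|\le r$, and $\phi_F$ is integrable under $\tilde P_w$. The *residual graph* joins two variables when they share a factor that is not absorbed.

**Theorem 2 (Screening by Entropic Weights).** *Let $w$ be an entropic weight of order $r\ge2$. If at most $\lceil r/2\rceil$ other vertices separate $X_u$ from $X_t$ in the residual graph, then $w$ screens off $X_u$.*

Entropic weights exist whenever the product of the desired marginals has a positive density and finite relative entropy to $P(\mathbf Z)$ (Csiszár, 1975, Theorems 2.1 and 2.2).

Identification also requires the members of the MB to remain dependent on the target. With pairwise interactions this is automatic.

**Proposition 1 (Pairwise Models).** *Let $w$ be an entropic weight of order 2. Suppose that every factor involves at most two variables and is integrable under $\tilde P_w$. Then $X_i$ belongs to the MB of $X_t$ if and only if the two are dependent under $\tilde P_w$.*

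Subject to integrability, this covers Gaussian causal additive models $X_j=\sum_{i}f_{ji}(X_i)+\varepsilon_j$ of any in-degree (Bühlmann et al., 2014). Expanding the squares in their log-density leaves only pairwise terms. For general DAGs, members remain dependent generically.

**Proposition 2 (Generic Detection).** *Fix a finite-state DAG, an order $r\ge2$, and a set of variables $\mathcal O\ni X_t$. Apply the canonical weight for $\mathcal O\setminus\{X_t\}$. For almost every parameter, $X_t$ remains dependent on each parent or child in $\mathcal O$, and on each spouse in $\mathcal O$ with whom it shares a child in $\mathcal O$.*

**Corollary 1 (Polytrees).** *If $P$ is Markov and faithful to a polytree, every entropic weight of order 2 screens off every variable outside the MB. For almost every parameter of a finite-state polytree, the algorithm DCD-C of Guan et al. recovers the Markov equivalence class from canonical weights of order 2 and exact marginal tests.*

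No bound on the in-degree or MB size is needed. The graphs in the main benchmark of Guan et al. (their Table 1) are polytrees.

### 3.2 Lower Bounds

One construction shows that all three terms in the entropic threshold are sharp.

**Proposition 3 (Limit of Entropic Weights).** *For every $r\ge2$, there is a DAG on binary variables with in-degree $r$, a target with MB size $r$, and a non-member $X_u$ with a moral separator of size $\lceil r/2\rceil+1$, such that the following holds. For almost every parameter, the canonical weight of order $r$ does not screen off $X_u$.*

The other divergences already fail on a tree.

**Definition 4 (Star Model).** The model $\mathrm{Star}(r,N)$ has edges $X_t\to Y_i$ for $i=1,\dots,r$ and one further edge $Y_1\to U$. Each $Y_i$ takes values in $\{0,\dots,N-1\}$, the variable $U$ is binary, and $X_t$ takes $N^r$ values.

Here the MB has size $r$, and the non-member $U$ has $\Delta=\kappa=1$.

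**Proposition 4 (Failure of Every Other Divergence).** *Let $f$ be non-entropic and $r\ge2$. For a nonempty open set of parameters of $\mathrm{Star}(r,2)$, some $f$-weight of order $r$ does not screen off $U$.*

This leaves open whether a good choice of marginals could avoid the failure. For analytic $f$, which includes the usual divergences, no choice does.

**Theorem 3 (Failure for All Marginals).** *Let $f$ be real-analytic and non-entropic, and let $r\ge2$. For almost every parameter of $\mathrm{Star}(r,4)$, no $f$-weight of order $r$ screens off $U$.*

### 3.3 Practical Estimation

***Softmax Weights.*** DCD gives sample $k$ the weight $w_k=ne^{\theta_k}/\sum_l e^{\theta_l}$. It minimizes the sum $\mathcal L$ of pairwise weighted HSIC values by gradient descent, and then tests weighted Pearson correlations with the target. We analyze the flow $\dot\theta=-\nabla\mathcal L$ from $\theta=0$, using the plug-in HSIC with fixed Gaussian kernels. Its finite zero-loss limits turn out to be empirical likelihood weights, so Theorem 3 applies.

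**Theorem 4 (Inconsistency of the DCD Estimator).** *There is a nonempty open set of parameters of the path $\mathrm{Star}(2,4)$ with the following property. For almost every parameter in this set and almost every numerical coding of the target, almost surely:*

1. *for all large $n$, the flow converges to zero loss and its effective sample size stays above $n/2$;*
2. *the resulting weighted correlation of $X_t$ and $U$ tends to a nonzero constant as $n\to\infty$.*

*Hence the correlation test places the non-member $U$ in the MB for all large $n$.*

***Entropic Weights.*** On finite state spaces, start from $w=1$ and cycle through the pairs with the update

$$
w(\mathbf z)\leftarrow w(\mathbf z)\,\frac{P(z_i)P(z_j)}{\tilde P_w(z_i,z_j)}.
$$

This is iterative proportional fitting, and it converges to the canonical weight of order 2 (Csiszár, 1975, Theorem 3.2). That weight is smooth in $P$ by Lemma A.2. Replacing $P$ by the empirical distribution therefore changes each weighted table by $O_P(n^{-1/2})$.

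Report $X_i$ when its weighted table with $X_t$ is more than $n^{-1/4}$ from the product of its margins in total variation. For almost every fixed polytree model, this returns the MB with probability tending to one.

## 4 Discussion

Mutual independence is more than DCD needs, but the amount that can be saved depends on how the weights are selected. Under relative entropy, the required order adapts to the graph and is two on polytrees. Under any other divergence, the worst case requires decoupling the whole MB together with one more variable. Our results are theoretical, and Appendix B describes their scope.

## References

- N. Alon, L. Babai and A. Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.
- E. Amid and M. K. Warmuth (2020). Reparameterizing mirror descent as gradient descent. *NeurIPS*.
- P. Bühlmann, J. Peters and J. Ernest (2014). CAM: Causal additive models, high-dimensional order search and penalized regression. *Ann. Statist.* 42.
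- I. Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- I. Csiszár (1991). Why least squares and maximum entropy? *Ann. Statist.* 19.
- J.-C. Deville and C.-E. Särndal (1992). Calibration estimators in survey sampling. *JASA* 87.
- Z. Guan, F. Wu and K. Kuang (2026). Decoupled causal discovery. arXiv:2609.23535.
- J. Hainmueller (2012). Entropy balancing for causal effects. *Political Analysis* 20.
- T. Korhonen, F. V. Fomin and P. Parviainen (2024). Structural perspective on constraint-based learning of Markov networks. arXiv:2403.08562.
- K. Kuang, R. Xiong, P. Cui, S. Athey and B. Li (2020). Stable prediction with model misspecification and agnostic distribution shift. *AAAI*.
- C. Meek (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- J. Shore and R. Johnson (1980). Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Trans. Inf. Theory* 26.
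- G. Simons (1977). An unexpected expectation. *Ann. Probab.* 5.
- M. J. Wainwright and M. I. Jordan (2008). Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.* 1.
- R. Xu, X. Zhang, Z. Shen, T. Zhang and P. Cui (2022). A theoretical analysis on independence-driven importance weighting for covariate-shift generalization. *ICML*.
- X. Zhang et al. (2021). Deep stable learning for out-of-distribution generalization. *CVPR*.

## A Omitted Proofs

We write $D$ for relative entropy and use three standard facts.

- **(F1)** Weighting leaves $P(X_t\mid\mathbf Z)$ unchanged. Hence $w$ screens off $X_u$ whenever $X_u$ is independent under $Q$ of a Markov blanket of $X_t$.
- **(F2)** A real-analytic function on a connected open set is either identically zero or nonzero almost everywhere.
- **(F3)** Almost every parameter of a finite-state DAG is faithful (Meek, 1995).

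A function has *degree at most $r$* if it is a sum of functions of at most $r$ variables each.

**Lemma A.1 (First-Order Condition).** *On finite state spaces, an $r$-wise decoupling weight $w$ is an $f$-weight if and only if $f'(w)$ has degree at most $r$.*

*Proof.* The competitors are the positive distributions with the same $r$-variable marginals as $Q$. The feasible directions $\eta$ form the orthogonal complement of the functions of degree at most $r$. The objective $\sum_{\mathbf z}P(\mathbf z)f(Q(\mathbf z)/P(\mathbf z))$ is convex, and its derivative in direction $\eta$ is $\sum_{\mathbf z}\eta(\mathbf z)f'(w(\mathbf z))$. ∎

**Lemma A.2 (Canonical Weight).** *On finite state spaces, the canonical weight of order $r$ exists, is unique, and is real-analytic in $P$.*

*Proof.* Let $(1,\Phi)$ be a basis of the functions of degree at most $r$, and set $P_\lambda\propto P(\mathbf z)e^{\lambda\cdot\Phi}$. By Lemma A.1, we must solve $\mathbb E_{P_\lambda}\Phi=\mathbb E_{\prod_iP(Z_i)}\Phi$.

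The mean map of a minimal exponential family on a finite set is a bijection onto the interior of the convex hull of the values of $\Phi$ (Wainwright and Jordan, 2008, Section 3). The right side lies in that interior because the product distribution is positive. The Jacobian $\mathrm{Cov}_{P_\lambda}(\Phi)$ is invertible, so the analytic implicit function theorem applies. ∎

### A.1 Identifiability

For a partition $(\mathbf A,\mathbf S,\mathbf B)$ of the variables, the *gluing* of $Q$ is

$$
Q'=\frac{Q(\mathbf A,\mathbf S)\,Q(\mathbf S,\mathbf B)}{Q(\mathbf S)}.
$$

It agrees with $Q$ on $\mathbf A\cup\mathbf S$ and on $\mathbf S\cup\mathbf B$, and it makes $\mathbf A$ and $\mathbf B$ independent given $\mathbf S$.

**Lemma A.3 (Gluing).** *If $Q$ is $r$-wise independent and $|\mathbf S|\le\lceil r/2\rceil$, then $Q'$ is $r$-wise independent with the same univariate marginals.*

*Proof.* Let $\mathbf R$ be a set of at most $r$ variables. By symmetry, assume $|\mathbf R\cap\mathbf A|\le\lfloor r/2\rfloor$. Then $(\mathbf R\cap\mathbf A)\cup\mathbf S$ has at most $r$ elements, which are mutually independent under $Q$ and hence under $Q'$. Together with conditional independence given $\mathbf S$, this makes $\mathbf R\cap\mathbf A$ independent of $\mathbf S\cup\mathbf B$ under $Q'$. The rest of $\mathbf R$ lies in $\mathbf S\cup\mathbf B$, where $Q'=Q$, so it is also mutually independent. ∎

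**Lemma A.4 (Pythagorean Identity).** *Let $P$ have positive density $p=g(\mathbf a,\mathbf s)h(\mathbf s,\mathbf b)e^{\phi}$. Let $Q$ have positive density $q$ with $D(Q\|P)<\infty$. If $\phi$ has the same finite mean under $Q$ and $Q'$, then*

$$D(Q\|P)=D(Q\|Q')+D(Q'\|P).$$

*Proof.* We can write $\log(q'/p)+\phi=\xi(\mathbf a,\mathbf s)+\eta(\mathbf s,\mathbf b)$. Both of the following expectations are defined, although possibly infinite:

$$
\mathbb E_{Q'}[\xi+\eta]=D(Q'\|P)+\mathbb E\phi,\qquad
\mathbb E_{Q}[\xi+\eta]=D(Q\|P)-D(Q\|Q')+\mathbb E\phi .
$$

It suffices to show that they are equal. Let $\tau_n$ clip its argument to $[-n,n]$. The sum $\tau_n(\xi)+\tau_n(\eta)$ has the same mean under $Q$ and $Q'$, and converges pointwise to $\xi+\eta$. It lies between $0$ and $\xi+\eta$, because $\tau_n$ is odd, nondecreasing and 1-Lipschitz. By this bound and Fatou's lemma, the means of its positive and negative parts converge to those of $\xi+\eta$ under either distribution. ∎

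**Proof of Theorem 2.** Let $\mathbf S$ be the separator. Let $\mathbf A\cup\{X_t\}$ be the component of $X_t$ after deleting $\mathbf S$ from the residual graph, and let $\mathbf B\ni X_u$ be the remaining variables.

Every unabsorbed factor lies within $\{X_t\}\cup\mathbf A\cup\mathbf S$ or within $\mathbf S\cup\mathbf B$. Integrating out $X_t$ therefore gives

$$p(\mathbf z)=g(\mathbf a,\mathbf s)\,h(\mathbf s,\mathbf b)\,e^\phi,$$

where $\phi$ is the sum of the absorbed factors.

By Lemma A.3, the gluing $Q'$ is a competitor in Definition 2 and has the same $r$-variable marginals as $Q$. In particular, $\phi$ has the same mean under both. Lemma A.4 and the minimality of $Q$ give $D(Q\|Q')=0$.

Thus $X_u$ is independent of $\mathbf A$ given $\mathbf S$ under $Q$. It is also independent of $\mathbf S$, since $\lceil r/2\rceil+1\le r$. Hence it is independent of the Markov blanket $\mathbf A\cup\mathbf S$, and (F1) applies. ∎

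**Proof of Proposition 1.**

*Non-members.* If $X_i$ is outside the MB, the log-density is a function free of $x_i$ plus a function free of $x_t$. Fixing the other coordinates at typical values shows that $\phi_{it}$ is almost everywhere a sum of two univariate functions. Split it accordingly. Then $X_i$ is isolated in the residual graph, and Theorem 2 applies with an empty separator.

*Members.* Suppose $X_i$ and $X_t$ are independent under $\tilde P_w$. Let $R$ be the product of the $\tilde P_w$-law of $X_i$ and the $\tilde P_w$-law of all other variables, including $X_t$. Every pair containing $X_i$ has the same law under $R$ and $\tilde P_w$. Lemma A.4, with $\mathbf S=\emptyset$ and $\phi=\sum_j\phi_{ij}$, gives

$$D(\tilde P_w\|P)=D(\tilde P_w\|R)+D(R\|P).$$

The marginal $R(\mathbf Z)$ is a competitor by Lemma A.3, so

$$D(R\|P)\ge D(R(\mathbf Z)\|P(\mathbf Z))\ge D(Q\|P(\mathbf Z))=D(\tilde P_w\|P).$$

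Therefore $\tilde P_w=R$. It follows that $P(X_t\mid\mathbf Z)=\tilde P_w(X_t\mid\mathbf Z)$ does not depend on $X_i$. The MB is unique under positivity, so it excludes $X_i$. ∎

**Proof of Proposition 2.** By Lemma A.2, each difference $\tilde P_w(x_i,x_t)-\tilde P_w(x_i)\tilde P_w(x_t)$ is analytic in the parameters. By (F2), it suffices to find one positive parameter at which the pair is dependent.

For a parent or child $X_i$, let the mechanisms ignore every edge except the one between $X_i$ and $X_t$. The non-targets are then independent, so $w=1$ and the dependence remains.

For a spouse $S$ with common child $C$, let the mechanisms ignore every edge except $X_t\to C\leftarrow S$. We may treat these variables as binary, since larger alphabets are obtained by splitting a value uniformly at random. Take $X_t$ and $S$ to be fair, and set

$$P(C=1\mid X_t,S)=\tfrac14+\tfrac12X_tS.$$

By Lemma A.1, the canonical weight is $P(S)P(C)/P(S,C)$. Since $P(C=1)=3/8$,

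$$
\tilde P_w(X_t=1\mid S=0)=\tfrac12,\qquad
\tilde P_w(X_t=1\mid S=1)=\tfrac38\cdot\tfrac34+\tfrac58\cdot\tfrac14=\tfrac7{16}.
$$

These values differ. ∎

**Proof of Corollary 1.** Let $X_u$ be outside the MB. The path from $X_t$ to $X_u$ is neither a single edge nor a single collider, so it has an interior non-collider $C$. Deleting $C$ splits the tree into branches. The only moral edges between different branches join two parents of $C$. One of the two path neighbors of $C$ is its child, so $C$ separates $X_t$ from $X_u$ in the moral graph. The residual graph of the DAG factorization is a subgraph of the moral graph, so Theorem 2 applies.

DCD-C returns the true equivalence class of a faithful DAG when all its MB calls are answered correctly (Guan et al., Theorem 2). Its calls use either all variables or a subset $\mathcal O\ni X_t$ of the MB together with $X_t$. Calls of the first kind are correct almost everywhere by the preceding paragraph, Proposition 2 and (F3).

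In a call of the second kind, the variables listed in Proposition 2 are d-connected to $X_t$ given the rest of $\mathcal O$. They are therefore true members, and they are detected. Any other variable is a spouse whose common child is absent from $\mathcal O$. Its paths to the rest of $\mathcal O$ all have that child as a collider, so it is independent of the rest of $\mathcal O$. It is a true non-member, and Theorem 2 screens it off with an empty separator. ∎

### A.2 Lower Bounds

**Proof of Proposition 3.** All variables take values $\pm1$. The non-targets consist of disjoint sets $\mathbf A,\mathbf B$ of size $\lfloor r/2\rfloor$, a set $\mathbf C$ of size $\lceil r/2\rceil$, and two more variables $V$ and $U=X_u$. Write $[\mathbf A]$ for the product of the variables in $\mathbf A$, and define

$$a=[\mathbf A][\mathbf C]V,\qquad b=[\mathbf B][\mathbf C]V,\qquad c=[\mathbf B][\mathbf C]U.$$

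Their products have the following degrees.

| Monomial | Degree |
|---|---|
| $a,\ b,\ c$ | $r+1$ |
| $abc=[\mathbf A][\mathbf C]U$ | $r+1$ |
| $ac=[\mathbf A][\mathbf B]VU$ | $2\lfloor r/2\rfloor+2>r$ |
| $ab=[\mathbf A][\mathbf B]$ | $2\lfloor r/2\rfloor\le r$ |
| $bc=VU$ | $2\le r$ |

None is constant, so $(a,b,c)$ takes each of its eight values equally often on the cube.

*The weighted distribution.* Under $Q$, let $b=1$ with probability $3/4$. Given $b$, let $a$ and $c$ be independent, each with mean $1/5$ if $b=1$ and mean $3/5$ if $b=-1$. Given $(a,b,c)$, let $\mathbf Z$ be uniform. Then

$$
\mathbb E_Q[ab]=\mathbb E_Q[bc]=\tfrac34\cdot\tfrac15-\tfrac14\cdot\tfrac35=0,\qquad
\mathbb E_Q[abc]=\tfrac34\cdot\tfrac1{25}-\tfrac14\cdot\tfrac9{25}=-\tfrac3{50}.
$$

The density of $Q$ is a function of $(a,b,c)$, so every nonconstant monomial outside the table has mean zero. Hence all monomials of degree $1,\dots,r$ have mean zero, and $Q$ is $r$-wise independent with uniform marginals.

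*The original distribution.* Since $a$ and $c$ are independent given $b$, there are real coefficients with

$$\log Q=\text{const}+\alpha a+\beta b+\gamma c+\lambda\, ab+\mu\, bc .$$

Define $P(\mathbf z)\propto e^{\alpha a+\beta b+\gamma c}$. Its marginals are uniform, because no monomial in the table has degree one. Moreover, $\log(Q/P)=\text{const}+\lambda ab+\mu bc$ has degree at most $r$. By Lemma A.1, $w=Q/P$ is the canonical weight.

Define the target by $\mathbb E[X_t\mid\mathbf Z]=\tfrac12[\mathbf A][\mathbf C]$. Then

$$\mathrm{Cov}_{\tilde P_w}(X_t,U)=\tfrac12\,\mathbb E_Q[abc]=-\tfrac3{100}\ne0 .$$

*The graph.* Make one element of $\mathbf A$ the child of the other variables in $a$, and one element of $\mathbf B$ the child of the other variables in $b$. Give $U$ the parents $\mathbf B\cup\mathbf C$, and give $X_t$ the parents $\mathbf A\cup\mathbf C$. All other variables are uniform roots.

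Each factor of the form $e^{\alpha a}/(2\cosh\alpha)$ is a conditional probability table, so $P$ factorizes over this DAG. The in-degree and the MB size both equal $r$. The set $\mathbf C\cup\{V\}$ separates $\mathbf A\cup\{X_t\}$ from $\mathbf B\cup\{U\}$ in the moral graph.

By Lemma A.2 and (F2), the covariance is nonzero for almost every parameter of this DAG. ∎

We now fix notation for the star model. Let $\pi$ be the law of $X_t$, and let $M(x,y)=\prod_iP(y_i\mid x)$, which is a square stochastic matrix. Let $p=\pi M$ be the law of $(Y_1,\dots,Y_r)$, and put $\rho_j=P(U=1\mid Y_1=j)$.

Set $g(s)=f'(e^s)$. This function is continuous, and it is affine exactly when $f$ is entropic. For positive marginals $q=(q_0,q_1,\dots,q_r)$ of $(U,Y_1,\dots,Y_r)$, define

$$
\ell(y)=\log\frac{\prod_{i=1}^r q_i(y_i)}{p(y)},\qquad
h_j(s)=g\Big(s+\log\frac{q_0(1)}{\rho_j}\Big)-g\Big(s+\log\frac{q_0(0)}{1-\rho_j}\Big).
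$$

A *box* is a product of $r$ two-element sets of values. We give its corners alternating signs.

**Lemma A.5 (Box Equations).** *Suppose $M$ is invertible and an $f$-weight of order $r$ with marginals $q$ screens off $U$. Then every box satisfies*

$$\sum_{y\in\text{box}}\pm\,h_{y_1}(\ell(y))=0. \tag{1}$$

*Proof.* We have $\tilde P_w(x\mid u)=\sum_yP(x\mid y)Q(y\mid u)$, and the matrix $P(x\mid y)=\pi(x)M(x,y)/p(y)$ is invertible. Screening therefore forces $Q(y\mid u)$ to be free of $u$. The $r$ variables $Y_i$ are mutually independent under $Q$, so $Q$ is the full product of its marginals. Consequently,

$$f'(w(y,1))-f'(w(y,0))=h_{y_1}(\ell(y)).$$

By Lemma A.1, $f'(w)$ is a sum of terms that each omit one of the $r+1$ non-targets. Its mixed difference in all $r+1$ variables vanishes, which is (1). ∎

**Proof of Proposition 4.** Since $g$ is not affine, there is a point $s_0$ such that $g$ is affine on no neighborhood of $s_0$. Let $P_0$ and $Q_0$ be positive product laws on the non-targets that are uniform except in $Y_1$, with

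$$Q_0(Y_1=1)=e^{s_0}P_0(Y_1=1).$$

Let $q$ be the marginals of $Q_0$.

*Existence of the weight.* Among distributions with the same $r$-variable marginals as $Q_0$, take a small closed ball around $Q_0$ that contains only positive distributions. The function $f'(Q_0/P_0)$ has degree at most one. By Lemma A.1 and strict convexity, $Q_0$ is the strict minimizer on this ball when $P(\mathbf Z)=P_0$.

For every $P(\mathbf Z)$ close enough to $P_0$, the objective at $Q_0$ is still below its minimum on the boundary of the ball. There is then an interior minimizer, which by convexity is an $f$-weight with marginals $q$.

*Violation of (1).* A continuous function satisfying the midpoint equation on an interval is affine there. Hence there are $s$ arbitrarily close to $s_0$ and $\delta$ arbitrarily close to zero with

$$g(s+\delta)-g(s)\ne g(s)-g(s-\delta).$$

Put $\rho_0=1/2$, $\rho_1=1/(1+e^\delta)$ and $\beta=-\log(2-2\rho_1)$. Then $h_0=0$ and $h_1(x)=g(x+\beta+\delta)-g(x+\beta)$.

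Choose $p$ so that $\ell=s-\beta$ at one cell with $y_1=1$, and $\ell=s-\beta-\delta$ at the other such cells. Spread the remaining mass evenly over the cells with $y_1=0$. The resulting law of $\mathbf Z$ tends to $P_0$ as $s\to s_0$ and $\delta\to0$. Since $r\ge2$, the signs on the face $y_1=1$ sum to zero. The left side of (1) is therefore

$$\pm\big(g(s+\delta)-2g(s)+g(s-\delta)\big)\neq0.$$

*Realization.* View $X_t$ as a string of $r$ bits, and let $Y_i$ be its $i$th bit flipped with a small probability. Then $M$ is close to the identity, so $\pi=pM^{-1}$ is a positive distribution.

Closeness to $P_0$, invertibility of $M$ and violation of (1) are open conditions on the parameters. Lemma A.5 completes the proof. ∎

**Proof of Theorem 1.**

*Sufficiency.* If $r\ge m+1$, then $X_u$ is independent of the MB under $Q$, and (F1) applies for every $f$.

Now let $f$ be entropic, and use the DAG factorization in Theorem 2. If $r\ge\Delta+1$, every family not containing $X_t$ is absorbed, so $X_u$ is isolated in the residual graph. If $r\ge\max(2,2\kappa-1)$, then $\kappa\le\lceil r/2\rceil$, so the moral separator is small enough.

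*Necessity.* For $r=1$, the weight $w=1$ fails on a faithful chain $X_t\to Y\to X_u$. Let $r\ge2$ be below the threshold.

If $f$ is entropic, then $r\le m$, $r\le\Delta$ and $r\le2\kappa-2$. The last inequality gives $\lceil r/2\rceil+1\le\kappa$, so Proposition 3 provides a counterexample. If $f$ is not entropic, then $r\le m$, and Proposition 4 provides one. In both cases, (F3) lets us choose it faithful. ∎

**Proof of Theorem 3.** We show that (1) imposes more independent conditions than the marginals can satisfy.

*Generic choices.* The determinant of $M$ is a polynomial in the tables $P(y_i\mid x)$. It is nonzero when the $Y_i$ copy the coordinates of $X_t\in\{0,1,2,3\}^r$, so $M$ is invertible almost everywhere.

Since $g'$ is continuous and nonconstant, its periods, including zero, form a countable group $\Pi$. For almost every $\rho$,

$$\operatorname{logit}\rho_j-\operatorname{logit}\rho_k\notin\Pi\qquad(j\ne k).$$

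Fix such $M$ and $\rho$. The function $h_j$ is constant exactly when $\operatorname{logit}q_0(1)-\operatorname{logit}\rho_j\in\Pi$. For any $q$, this happens for at most one $j$.

*Dimension count.* Let $p$ range over $(0,\infty)^{4^r}$, and let $q$ range over its open domain of dimension $3r+1$. Consider a solution $(p,q)$ of all the equations (1). Choose $j_0$ so that $h_j$ is nonconstant for every $j\ne j_0$, and set $y^0=(j_0,0,\dots,0)$.

Let $I$ be the set of $3^r$ cells that differ from $y^0$ in every coordinate. For $y\in I$, let $F_y(p,q)$ be the left side of (1) for the box with opposite corners $y^0$ and $y$. The only corner of this box in $I$ is $y$. Hence, among the coordinates indexed by $I$, the function $F_y$ depends only on $p(y)$.

With everything else fixed at the solution, $F_y$ is a nonconstant analytic function of $p(y)$. Its zero therefore has a finite order $k_y\ge1$, and

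$$
\partial_{p(y)}^{\,k_y-1}F_y=0,\qquad \partial_{p(y)}^{\,k_y}F_y\ne0\qquad(y\in I). \tag{2}
$$

For fixed $j_0$ and $(k_y)$, the equations in (2) have an invertible diagonal Jacobian in the coordinates indexed by $I$. They define a smooth manifold of dimension

$$4^r+(3r+1)-3^r\le4^r-2,$$

where we used $3^r\ge3r+3$ for $r\ge2$.

All solutions thus lie in countably many such manifolds. Their images under $(p,q)\mapsto p/\sum_yp(y)$ are null in the simplex of dimension $4^r-1$. Since $\pi\mapsto\pi M$ is invertible, for almost every $\pi$ no $q$ solves (1).

The set of parameters admitting a solution is $\sigma$-compact and hence measurable. Fubini's theorem and Lemma A.5 complete the proof. ∎

### A.3 The Softmax Flow

**Proof of Theorem 4.** Let $\hat P$ be the empirical law of $\mathbf Z$. Almost surely it tends to $P(\mathbf Z)$ and is eventually positive. Samples in the same cell keep equal parameters, so we may write

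$$w(\mathbf z)=e^{\theta(\mathbf z)}/\mathbb E_{\hat P}e^\theta,\qquad Q=w\hat P.$$

*The flow selects empirical likelihood.* The loss is a sum of polynomials in the bivariate marginals of $Q$. Hence $\gamma(\mathbf z)=\partial\mathcal L/\partial Q(\mathbf z)$ has degree at most 2. After rescaling time by $n$, the flow is

$$
\dot\theta(\mathbf z)=-w(\mathbf z)\big(\gamma(\mathbf z)-\mathbb E_Q\gamma\big)
=-\frac1{\hat P(\mathbf z)}\frac{\partial\mathcal L}{\partial\theta(\mathbf z)}.
$$

Writing $\tau$ for time, we obtain

$$\frac{d}{d\tau}e^{-\theta(\mathbf z)}=\frac{\gamma(\mathbf z)-\mathbb E_Q\gamma}{\mathbb E_{\hat P}e^\theta}.$$

Thus $1/w$ has degree at most 2 at all times. By Lemma A.1, any positive pairwise decoupling limit is an $f$-weight for $f(w)=-\log w$.

*The flow converges.* Gaussian Gram matrices are positive definite. Therefore $\mathcal L$ is a positive definite quadratic form in the covariances

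$$\mathrm{Cov}_Q(\mathbf 1\{Z_i=a\},\mathbf 1\{Z_j=b\}),\qquad i<j,\quad a,b\ne0,$$

and it vanishes exactly at pairwise independence.

At uniform $\hat P$ and $\theta=0$, the $\theta$-gradients of these covariances are proportional to the products of the two centered indicators. These products are linearly independent. By continuity, there are $\varepsilon\in(0,0.3)$ and $c>0$ such that

$$\|\nabla\mathcal L\|\ge c\sqrt{\mathcal L}$$

whenever $\|\theta\|\le\varepsilon$ and $\hat P$ is close enough to uniform. Let $p_0>0$ be a lower bound on the entries of such $\hat P$. In this region, $\dot{\mathcal L}\le-\|\nabla\mathcal L\|^2$ and $\|\dot\theta\|\le\|\nabla\mathcal L\|/p_0$. So, while $\mathcal L>0$,

$$
\dot{\mathcal L}\le-c^2\mathcal L,\qquad
\frac d{d\tau}\sqrt{\mathcal L}\le-\frac{cp_0}2\|\dot\theta\| .
$$

The length of the trajectory is at most $2\sqrt{\mathcal L(0)}/(cp_0)$. This is below $\varepsilon$ for all $\hat P$ in a small open neighborhood $\mathcal N$ of the uniform law. For such $\hat P$, the trajectory stays in the region and converges to zero loss. Throughout, $w\le e^{2\varepsilon}<2$, so the effective sample size $n/\mathbb E_{\hat P}w^2$ exceeds $n/2$.

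The same inequalities show that convergence is exponentially fast, uniformly over $\mathcal N$. The limiting weight is therefore continuous in $\hat P$.

*The limit is wrong.* Take the open set of parameters with $P(\mathbf Z)\in\mathcal N$. By continuity, the fitted weights converge almost surely to the limit $w_\infty$ of the flow for $P(\mathbf Z)$. This is an $f$-weight of order 2 for $f=-\log$. By Theorem 3, for almost every such parameter, $X_t$ and $U$ are dependent under $\tilde P_{w_\infty}$.

Because $U$ is binary, their covariance is a nonzero linear form in the numerical values assigned to $X_t$. The weights do not depend on those values. The limiting correlation is therefore nonzero for almost every coding. Since the effective sample size diverges, so does the test statistic in absolute value. ∎

## B Limitations and Future Directions

**Scope of the lower bounds.** They concern identifying an MB from one weighted distribution, as in Theorem 1 of Guan et al. The later subset search of DCD-C may remove a false member, although each false member roughly doubles that search. Theorem 4 treats plain gradient flow and does not cover adaptive optimizers.

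**State spaces and marginals.** The star models use a target with $2^r$ or $4^r$ values. We have not determined the non-entropic threshold when all variables are binary. Proposition 3 concerns the canonical weight, and we do not show that it extends to every choice of marginals.

**Sample size.** The consistency statement in Section 3.3 keeps the model fixed. How many samples low-order entropic decoupling saves as the dimension grows remains open.
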